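# Flow, Not Walk: Sampling Over Online Social Networks Beyond the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many neighborhood queries it takes to sample a node when an oracle supplies the $t$-step probabilities of a reversible random walk. Nazi et al. showed that their IDEAL-WALK needs $O(\lambda^{-1}\log(d_{\max}/\Gamma))$ queries per sample in this model, where $\lambda$ is the spectral gap and $\Gamma$ the smallest stationary probability. We develop FLOW-SAMPLE, which follows the net flow of the walk. It returns exactly stationary samples at an expected cost of

$$O\left(\min_{k\ge 1}\ \frac{k}{\sqrt{\lambda_k}}\,\log\Big(2+\frac{\sqrt{\lambda_k}}{k\Gamma}\Big)\right)$$

queries each, where $\lambda=\lambda_1\le\lambda_2\le\cdots$ are the nonzero Laplacian eigenvalues. The case $k=1$ improves the dependence on the gap quadratically, and larger $k$ removes that dependence. We prove that the bound is optimal up to a constant factor for every $k$, and that no sampler can guarantee a cost polynomial in the diameter and the logarithm of the network size.

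## 1. Introduction

A third party usually sees an online social network one neighbor list at a time, and pays for each list it requests. We consider the problem of drawing a random user, from a prescribed distribution, with as few of these queries as possible.

### 1.1 Problem of Existing Work

The standard solution runs a random walk until it is close to stationary. Nazi, Zhou, Thirumuruganathan, Zhang and Das [1] proposed to stop earlier and remove the bias by acceptance-rejection sampling. Their main theorem concerns IDEAL-WALK, which has an oracle for the probability $p_t(v)$ that the walk is at node $v$ after $t$ steps. It bounds the cost per sample by $O(\lambda^{-1}\log(d_{\max}/\Gamma))$, however small the permitted bias is. Göbel, Liu, Manurangsi and Pappik [2] later obtained exact samples at a cost of the same order without any oracle. In terms of these guarantees, the oracle has so far bought nothing.

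Both methods still wait for the walk to cross every bottleneck by chance, as do optimal stopping rules [3]. A single weak link between two large communities makes $1/\lambda$ as large as the network itself.

### 1.2 Our Idea: FLOW-SAMPLE

A long walk crosses most edges about equally often in the two directions. Its final distribution depends only on the *difference* between the two expected counts, and the oracle lets us compute this difference locally. We therefore move along the net flow. This reproduces $p_t$ exactly, and we show that the expected number of moves has a small bound that does not depend on $t$. We can then take $t$ so large that rejection is cheap.

### 1.3 Outline of Technical Results

The net flow is an electrical flow, and the expected number of moves is its $\ell_1$ length. Our main technical step places the nodes on an interval of exactly this length, so that a slowly varying function on the interval gives a function of small Rayleigh quotient on the graph. A long interval has room for many such functions with disjoint supports. Hence a long flow forces *many* small eigenvalues.

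### 1.4 Summary of Contributions

- We give an exact sampler whose cost is governed by $k/\sqrt{\lambda_k}$ for the best $k$ (Theorem 1). On the barbell graph, singled out as a hard case in [1], the guarantee falls from order $n^2\log n$ to $O(\log n)$.
- We show that polylogarithmically many oracle calls per inspected neighbor suffice (Theorem 2).
- We prove a matching lower bound for every $k$, on graphs of maximum degree four (Theorem 3).
- We construct graphs of diameter at most six on which every sampler needs polynomially many queries, despite the oracle (Theorem 4).

### 1.5 Paper Organization

Section 2 fixes the model and Section 3 gives an overview. Section 4 proves the main theorem, and Section 5 reduces the number of oracle calls. Section 6 discusses optimality and limitations. Related work and final remarks follow in Sections 7 and 8.

## 2. Preliminaries

### 2.1 Graph Model

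Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, degrees $d(v)$ and maximum degree $d_{\max}$. A sampler is given a starting node $s$. A *query* to $u$ returns its neighbor set $N(u)$. A node is *seen* if it is $s$ or has been returned by a query. Only seen nodes may be queried, passed to the oracle, or output.

### 2.2 Traditional Random Walks

The input walk has a transition matrix $T$ supported on edges and self-loops. We assume that it is irreducible, aperiodic and reversible, with stationary distribution $\pi$. Write $p_t(v)=T^t(s,v)$, and let $\Gamma>0$ be a known lower bound on $\min_v\pi(v)$. Thus $n\le1/\Gamma$.

For an edge $e=\{u,v\}$ put $Q(e)=\pi(u)T(u,v)=\pi(v)T(v,u)$. Then $\sum_{e\ni u}Q(e)\le\pi(u)$ and $\sum_eQ(e)\le1/2$. Define

$$\mathcal E(f)=\sum_{e=\{u,v\}}Q(e)\,(f(u)-f(v))^2,\qquad \|f\|^2=\sum_v\pi(v)f(v)^2 .$$

The eigenvalues of $I-T$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}\le2$. By the Courant–Fischer theorem, $\lambda_k$ is the minimum, over spaces of functions of dimension $k+1$, of the largest value of $\mathcal E(f)/\|f\|^2$ on the space.

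The spectral gap is $\lambda=\lambda_1$. The absolute gap is $\lambda_*=\min\{\lambda_1,2-\lambda_{n-1}\}$. The two agree for a *lazy* walk, one that stays put with probability at least $1/2$.

### 2.3 The Oracle and IDEAL-WALK

An *oracle call* returns $p_t(v)$ exactly, for any $t$ and any seen node $v$. As in [1], global parameters such as $n$, $|E|$ and the gap are available. IDEAL-WALK takes $t$ steps and then accepts or rejects the endpoint. For an $\ell_\infty$ bias $\Delta<\Gamma$, Theorem 1 of [1] gives the cost guarantee

$$\min_t\ \frac{t\,(\Gamma-\Delta)}{\Gamma-(1-\lambda)^t\,d_{\max}}, \tag{1}$$

where $t$ ranges over values that make the denominator positive. (We read the parameter $\Gamma$ of [1] as the smallest target probability, which is its role in the proof there.) For $\Delta\le\Gamma/2$ and $\lambda\le1/2$, the value of (1) is $\Theta(\lambda^{-1}\log(d_{\max}/\Gamma))$.

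We assume that after querying $u$ the sampler knows $\pi(u)$, and knows $T(u,v)$ and $T(v,u)$ for $v\in N(u)$. For the simple random walk (SRW), lazy or not, this is no additional assumption. Indeed,

$$|p_j(v)-\pi(v)|\le(1-\lambda_*)^j/\sqrt\Gamma ,$$

so rounding $2|E|\,p_j(v)$ for one large $j$ gives $d(v)$ without querying $v$. The assumption also holds for the maximum-degree walk, which uses one fixed transition probability on all edges and has uniform $\pi$. The Metropolis–Hastings walk needs the degrees of the neighbors, from the interface or from the SRW oracle.

### 2.4 Performance Measures

The cost of a sampler is its expected number of queries. As in the analysis of IDEAL-WALK, oracle calls are not queries. We count them separately in Section 5. Our samples have no bias, so they meet every requirement $\Delta\ge0$. Our lower bounds allow a constant error in total variation distance.

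## 3. Overview of FLOW-SAMPLE

**Input & Output:** The inputs are the transition design, the starting node, $\Gamma$, and a sample size $h$. The output is $h$ independent nodes with distribution $\pi$. The index $k$ appears only in the analysis.

**Key Ideas:** A subroutine FLOW$(t)$ returns a node with distribution $p_t$ without simulating the $t$ steps. FLOW-SAMPLE applies acceptance-rejection sampling to its output.

> **Algorithm 1: FLOW-SAMPLE**
> 1. Find the smallest power of two $t$ with $p_{2t}(s)\le(1+\Gamma/4)\,\pi(s)$.
> 2. Draw $v$ from FLOW$(t)$ and accept it with probability $\pi(v)/(2p_t(v))$.
> 3. Repeat line 2 until $h$ nodes have been accepted.

**Technical Challenges:** The value of $t$ can be of order $\lambda_*^{-1}\log(1/\Gamma)$. We must show that the number of moves is nevertheless small, and that the work has not merely been shifted to the oracle.

## 4. FLOW

### 4.1 Main Idea and Analysis

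Fix $t\ge1$ and define

$$x(u)=\sum_{j=0}^{t-1}p_j(u),\qquad J(u,v)=x(u)T(u,v)-x(v)T(v,u).$$

Thus $J(u,v)$ is the expected number of steps from $u$ to $v$, minus the expected number from $v$ to $u$. Write $J^+=\max\{J,0\}$. All values $J(u,\cdot)$ can be computed from one query to $u$ and finitely many oracle calls.

> **Algorithm 2: FLOW$(t)$**
> 1. Set $u=s$.
> 2. Query $u$ if this has not been done before. Compute $F(u)=p_t(u)+\sum_{v\in N(u)}J^+(u,v)$.
> 3. Return $u$ with probability $p_t(u)/F(u)$, or move to $v\in N(u)$ with probability $J^+(u,v)/F(u)$. After a move, go to line 2.

**Theorem 1.** *For any input walk and starting node, let*

$$B=\min_{1\le k<n}\ \frac{52\,k}{\sqrt{\lambda_k}}\,\log_2\Big(2+\frac{\sqrt{\lambda_k}}{k\Gamma}\Big).$$

*(a) For every $t\ge1$, FLOW$(t)$ returns a node with distribution exactly $p_t$. Its expected number of moves $\Lambda$ satisfies*

$$\Lambda\le\min\left\{B,\ \ t,\ \ \frac12+\sqrt{\frac t2\ln\frac{t}{\pi(s)}}\right\}.$$

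*(b) FLOW-SAMPLE returns $h$ independent nodes with distribution exactly $\pi$, at an expected cost of at most $1+2hB$ queries.*

**Proof.**

*Step 1: the output distribution.* Since $xT=x+p_t-p_0$, we have

$$\sum_vJ(u,v)=\mathbf 1[u=s]-p_t(u). \tag{2}$$

As $J$ is antisymmetric, this says that $F(u)=\mathbf 1[u=s]+\sum_vJ^+(v,u)$.

Put $g=x/\pi$. Reversibility gives $J(u,v)=Q(\{u,v\})\,(g(u)-g(v))$. Every move therefore decreases $g$ strictly, and no node is visited twice. By induction over the nodes in decreasing order of $g$, the probability of visiting $u$ is

$$\mathbf 1[u=s]+\sum_{v:\,J(v,u)>0}F(v)\,\frac{J^+(v,u)}{F(v)}=F(u).$$

Hence $u$ is returned with probability $p_t(u)$, and $\Lambda=\sum_{u,v}J^+(u,v)$. Since $J^+(u,v)\le x(u)T(u,v)$, we get $\Lambda\le t$. If $g$ is constant then $\Lambda=0$, so in Steps 2–5 we assume that it is not.

*Step 2: threshold cuts.* For $e=\{u,v\}$, let $I_e$ be the open interval between $g(u)$ and $g(v)$. Edges with empty $I_e$ are omitted from the sums below. Put

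$$c(b)=\sum_{e:\,b\in I_e}Q(e),\qquad\text{so that}\qquad \Lambda=\sum_eQ(e)|I_e|=\int c(b)\,db .$$

Every edge leaving the set $\{g>b\}$ carries the flow $Q(e)|I_e|$ outward. Summing (2) over this set gives

$$\sum_{e:\,b\in I_e}Q(e)|I_e|\le1\qquad\text{for every }b. \tag{3}$$

By Cauchy–Schwarz and (3), $c(b)^2\le\sum_{e:\,b\in I_e}Q(e)/|I_e|$, as in [6]. Consequently, for every function $\chi\ge0$,

$$\int\chi(b)\,c(b)^2\,db\ \le\ \sum_e\frac{Q(e)}{|I_e|}\int_{I_e}\chi(b)\,db. \tag{4}$$

We can now prove the last bound in (a). Reversibility gives $p_j(v)/\pi(v)=T^j(v,s)/\pi(s)$, so $0\le g\le t/\pi(s)$. With $\chi(b)=|b|$, inequality (4) gives

$$\int b\,c(b)^2\,db\le\frac12\sum_v\pi(v)g(v)=\frac t2 .$$

Since $c\le1/2$, another application of Cauchy–Schwarz yields

$$\Lambda\le\frac12+\int_1^{t/\pi(s)}c(b)\,db\le\frac12+\Big(\frac t2\int_1^{t/\pi(s)}\frac{db}{b}\Big)^{1/2}.$$

*Step 3: placing the nodes on an interval of length $\Lambda$.* Define

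$$\rho(b)=\int_{-\infty}^bc(b')\,db',\qquad y(v)=\rho(g(v)).$$

The function $\rho$ is piecewise linear. By irreducibility it is strictly increasing on $[\min g,\max g]$. The smallest point $y(v)$ is $0$ and the largest is $\Lambda$.

Let $b_1<b_2$ be consecutive values of $g$. On $(b_1,b_2)$ the function $c$ is constant, and every edge that contributes to it has $|I_e|\ge b_2-b_1$. So (3) gives $\rho(b_2)-\rho(b_1)\le1$. Consecutive points $y(v)$ are therefore at most $1$ apart, and every interval $[a,a+1)\subseteq[0,\Lambda]$ contains one of them.

Let $\omega$ be the image under $\rho$ of the measure $c(b)^2\,db$. It has no atoms, and (4) with $\chi=1$ shows that its mass is at most $1/2$. Put

$$\mu=\omega+\sum_v\pi(v)\,\delta_{y(v)} .$$

For every positive integer $r$ we then have

$$\mu(\mathbb R)\le\frac32,\qquad \mu([a,a+r))\ge r\Gamma\quad\text{whenever }[a,a+r)\subseteq[0,\Lambda]. \tag{5}$$

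*Step 4: comparing the interval with the graph.* Let $\varphi:\mathbb R\to\mathbb R$ be continuous and piecewise linear. Put $\hat\varphi(v)=\varphi(y(v))$ and $D(\varphi)=\int(\varphi')^2\,d\omega$. We claim that

$$\mathcal E(\hat\varphi)\le D(\varphi),\qquad \int\varphi^2\,d\mu\le2\|\hat\varphi\|^2+D(\varphi). \tag{6}$$

Let $\psi=\varphi\circ\rho$. Almost everywhere $\psi'=(\varphi'\circ\rho)\,c$, so $D(\varphi)=\int\psi'(b)^2\,db$. Let $w_e=\int_{I_e}|\psi'|$. By Cauchy–Schwarz and (3),

$$\sum_eQ(e)\,w_e^2\le\sum_eQ(e)|I_e|\int_{I_e}(\psi')^2\le D(\varphi). \tag{7}$$

For $e=\{u,v\}$ we have $|\hat\varphi(u)-\hat\varphi(v)|\le w_e$, which proves the first inequality in (6).

For $b\in I_e$, comparing $\psi(b)$ with its values at both ends of $I_e$ gives

$$2|\psi(b)|\le|\hat\varphi(u)|+|\hat\varphi(v)|+w_e .$$

Hence $\psi(b)^2\le\hat\varphi(u)^2+\hat\varphi(v)^2+w_e^2$. Applying (4) with $\chi=\psi^2$, and then (7), we obtain

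$$\int\varphi^2\,d\omega\le\sum_{e=\{u,v\}}Q(e)\big(\hat\varphi(u)^2+\hat\varphi(v)^2+w_e^2\big)\le\|\hat\varphi\|^2+D(\varphi).$$

The atoms of $\mu$ contribute a further $\|\hat\varphi\|^2$. This proves (6).

*Step 5: a long interval gives many small eigenvalues.* Fix $k$ and set

$$r=\big\lceil2/\sqrt{\lambda_k}\,\big\rceil,\qquad z=\log_2\Big(2+\frac{\sqrt{\lambda_k}}{k\Gamma}\Big),\qquad Z=\lceil z\rceil .$$

Since $\lambda_k\le2$, we have $2\le r\le(2+\sqrt2)/\sqrt{\lambda_k}$.

Suppose that $\Lambda\ge(2k+1)(2Z+1)r$. Then $[0,\Lambda]$ contains $2k+1$ disjoint blocks, each consisting of $2Z+1$ consecutive half-open cells of length $r$. By (5), at most $k$ blocks have $\mu$-mass greater than $3/(2(k+1))$. Choose $k+1$ of the other blocks.

In a chosen block, let $U_j$ consist of the central cell and the $j$ cells on each side of it, for $0\le j\le Z$. There is a $j<Z$ with $\mu(U_{j+1})\le2\mu(U_j)$. Otherwise (5) would give $\mu(U_Z)>2^Zr\Gamma\ge2/k$, which exceeds the mass of the block.

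For this $j$, let $\varphi$ equal $1$ on $U_j$, equal $0$ outside $U_{j+1}$, and interpolate linearly on the two remaining cells. Then

$$r^2D(\varphi)\le\mu(U_{j+1})-\mu(U_j)\le\mu(U_j)\le\int\varphi^2\,d\mu .$$

The $k+1$ functions obtained in this way live on disjoint blocks. So the inequality $r^2D(\varphi)\le\int\varphi^2\,d\mu$ holds for every $\varphi$ in their linear span. Together with (6), it gives

$$\mathcal E(\hat\varphi)\le D(\varphi)\le\frac{2}{r^2-1}\,\|\hat\varphi\|^2\le\frac23\,\lambda_k\|\hat\varphi\|^2$$

on the span, where we used $r^2-1\ge3r^2/4\ge3/\lambda_k$.

Each central cell contains a point $y(v)$, so the functions $\hat\varphi$ form a space of dimension $k+1$. Courant–Fischer now gives $\lambda_k\le\frac23\lambda_k$, a contradiction. Since $z\ge1$, we conclude that

$$\Lambda<(2k+1)(2Z+1)\,r\le3k\cdot5z\cdot\frac{2+\sqrt2}{\sqrt{\lambda_k}}\le\frac{52\,kz}{\sqrt{\lambda_k}} .$$

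This completes (a).

*Step 6: rejection.* Line 1 of Algorithm 1 terminates because $p_t\to\pi$. By reversibility,

$$\sum_v\pi(v)\Big(\frac{p_t(v)}{\pi(v)}-1\Big)^2=\frac{p_{2t}(s)}{\pi(s)}-1\le\frac\Gamma4 .$$

Thus $p_t(v)\ge\pi(v)/2$ for all $v$, and the acceptance probabilities are at most $1$.

Each trial outputs $v$ with probability $\pi(v)/2$. The accepted nodes are therefore independent with distribution $\pi$, and the expected number of trials is $2h$. By Wald's identity the expected number of moves is $2h\Lambda$. Each move costs at most one query, and $s$ is queried once. ∎

In the range where (1) is $\Theta(\lambda^{-1}\log(d_{\max}/\Gamma))$, the ratio of our guarantee to (1) is

$$O\Big(\min_k\ \frac{k\lambda}{\sqrt{\lambda_k}}\Big),$$

which is always $O(\sqrt\lambda)$. Part (a) also gives a comparison on each individual graph. FLOW$(t)$ can replace the $t$-step walk inside IDEAL-WALK, for any $t$ and any target distribution. The output distribution stays the same, and the expected number of moves never increases.

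### 4.2 Case Study

Suppose that $V$ is partitioned into communities $V_1,\dots,V_k$, with $k<n$. Say that they have *internal gap* $\beta$ if, for every $i$ and every function $f$,

$$\sum_{e=\{u,v\}\subseteq V_i}Q(e)(f(u)-f(v))^2\ \ge\ \beta\,\min_{a\in\mathbb R}\sum_{v\in V_i}\pi(v)(f(v)-a)^2. \tag{8}$$

The functions with $\pi$-mean zero on each community form a space of codimension $k$, on which $\mathcal E(f)\ge\beta\|f\|^2$. Hence $\lambda_k\ge\beta$. The cost per sample is then $O(k\log(1/\Gamma)/\sqrt\beta)$, however weak the links between the communities are.

The table compares the two guarantees for the lazy SRW. The barbell consists of two equal cliques joined through a central node, which we count as a third community.

| Graph | Order of $\lambda$ | Order of (1) | Theorem 1 | $k$ used |
|---|---|---|---|---|
| Cycle | $n^{-2}$ | $n^2\log n$ | $O(n)$ | 1 |
| Hypercube | $1/\log n$ | $\log^2n$ | $O(\log^{3/2}n)$ | 1 |
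| Balanced binary tree | $n^{-1}$ | $n\log n$ | $O(\sqrt n\log n)$ | 1 |
| Barbell | $n^{-2}$ | $n^2\log n$ | $O(\log n)$ | 3 |
| Two copies of a cubic expander joined by an edge | $n^{-1}$ | $n\log n$ | $O(\log n)$ | 2 |

The exponential separation in the last row is not caused by slack in (1). Fix any $t$ and draw $s$ from $\pi$. The walk crosses the joining edge within $t$ steps with probability at most $t/(2|E|)$. The acceptance probability of an exact rejection sampler is at most twice the probability of ending in the other copy. By Jensen's inequality, walking and rejecting takes at least $|E|$ steps per sample, on average over $s$.

## 5. Reducing the Number of Oracle Calls

Computing $x(v)$ from its definition takes $t$ calls. However, $p_j(v)$ varies smoothly over the times $j$ of each parity, so a few values determine the sum to high accuracy. The exact sum is needed only when a random choice falls very close to a threshold.

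**Theorem 2.** *FLOW$(t)$ can be implemented, with no change to the distribution of its path, using an expected*

$$O\big(d_{\max}\,(1+\Lambda)\,\log(2t)\,\log(t/\Gamma)\big)$$

*oracle calls.*

**Proof.** The spectral decomposition gives $p_j(v)=\sum_a\alpha_a\theta_a^{\,j}$, where $\theta_a\in[-1,1]$. By Cauchy–Schwarz, $\sum_a|\alpha_a|\le\sqrt{\pi(v)/\pi(s)}\le\Gamma^{-1/2}$.

Read the terms of $x(v)$ with $j\le1$ directly. Write each remaining $j<t$ as $2i+\sigma$ with $\sigma\in\{0,1\}$. Group these terms by $\sigma$ and by the dyadic range $m\le i<2m$. There are $O(\log(2t))$ groups.

For $0<\theta^2\le1$, the analytic function $\zeta\mapsto(\theta^2)^\zeta$ has modulus at most $1$ on the disk $|\zeta-3m/2|\le3m/2$. By Cauchy's estimates, its Taylor polynomial of degree $R$ at $3m/2$ has error at most $3^{-R}$ on $[m,2m]$. Terms with $\theta_a=0$ vanish. So, on each group, $p_{2i+\sigma}(v)$ is within $3^{-R}\Gamma^{-1/2}$ of a polynomial in $i$ of degree at most $R$.

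Apply Carathéodory's theorem for cones to the vectors $(1,i,\dots,i^R)$ of a group. It gives at most $R+1$ indices, with nonnegative weights, that reproduce the sum over the group of every such polynomial. The weights add up to the size of the group, and do not depend on the graph. Hence $O(R\log(2t))$ calls determine $x(v)$ to within

$$\varepsilon=2t\,3^{-R}\,\Gamma^{-1/2}.$$

At a node $u$, let $S_0=p_t(u)\le S_1\le\dots\le S_{d(u)}=F(u)$ be the partial sums of the weights in line 3 of Algorithm 2. Draw $\xi$ uniformly from $[0,1)$. The random choice is determined by the signs of the numbers $\xi F(u)-S_i$. The approximations give each of these numbers to within $4\varepsilon/\Gamma$. If this does not determine all the signs, compute $x$ exactly on $u$ and its neighbors, with at most $t/\Gamma$ calls, and keep the same $\xi$.

The exact computation is needed only if $|\xi F(u)-S_i|\le8\varepsilon/\Gamma$ for some $i$. Given a visit to $u$, this has probability at most $16\varepsilon/(\Gamma^2F(u))$. Node $u$ is visited with probability $F(u)$. Summing over $u$, the exact computations use at most $16t\varepsilon/\Gamma^4$ calls in expectation. This is at most $1$ for some $R=O(\log(t/\Gamma))$. Finally, the expected number of visited nodes is $1+\Lambda$. ∎

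Since $p_{2t}(s)-\pi(s)\le(1-\lambda_*)^{2t}$, Algorithm 1 chooses $t=O(\lambda_*^{-1}\log(1/\Gamma))$, and it finds this value with $O(\log(2t))$ calls. On the last graph in the table, queries and oracle calls together are therefore polylogarithmic in $n$.

## 6. Discussions

### 6.1 Optimality of the Query Cost

The expression minimized in Theorem 1 decreases as $\lambda_k$ grows, so any lower bound $\beta\le\lambda_k$ may be substituted in it. We show that the resulting bound is tight in $k$, $\beta$ and $\Gamma$ simultaneously.

**Theorem 3.** *There is a constant $a>0$ with the following property. Let $k\ge1$, $0<\beta\le a$ and $0<\Gamma\le a\sqrt\beta/k$. There are a graph of maximum degree at most four and a starting node such that the lazy SRW has $\lambda_k\ge\beta$ and $\min_v\pi(v)\ge\Gamma$, and every sampler with total variation error at most $1/16$ has expected cost*

$$\Omega\left(\frac{k}{\sqrt\beta}\,\log\Big(2+\frac{\sqrt\beta}{k\Gamma}\Big)\right).$$

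For larger $\Gamma$, crawling all $n\le1/\Gamma$ nodes already costs only $O(k/\sqrt\beta)$.

**Proof.** For every even $m\ge4$ there is a cubic graph on $m$ nodes whose spectral gap is at least an absolute positive constant. For large $m$ this follows from [16], and for the finitely many others any connected cubic graph will do. Replace each edge by a path of length $\ell$, and call the result a *block*. A block has between $m\ell$ and $3m\ell/2$ nodes.

For a function $f$ on a block, let $A$ be the sum of $(f(u)-f(v))^2$ over its edges, and let $A_P$ be the same sum over a path $P$. Let $\bar f$ be the mean of $f$ over the $m$ original nodes. Expansion and Cauchy–Schwarz give

$$\sum_{u\text{ original}}(f(u)-\bar f)^2=O(\ell A).$$

A node $w$ on a path $P$ with endpoint $u$ satisfies $(f(w)-\bar f)^2\le2(f(u)-\bar f)^2+2\ell A_P$. Summing over $w$ gives

$$\sum_w(f(w)-\bar f)^2=O(\ell^2A). \tag{9}$$

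Assume $m\ge12$ and put $j=\lfloor\log_2(m/6)\rfloor\ge1$. Choose an original node as the *entry* of the block. Call a node *far* if its distance from the entry is at least $j\ell$. Counting non-backtracking paths shows that at most $3\cdot2^j\ell\le m\ell/2$ nodes are not far. Choose a far node as the *exit*.

Take $k$ copies of the block, and join the exit of each to the entry of the next by an edge. Let $s$ be the first entry. All degrees lie between $2$ and $4$, so $\pi(v)\ge1/(2n)\ge1/(3km\ell)$. By (9), the blocks have internal gap $a_1/\ell^2$ in the sense of (8), for an absolute constant $a_1>0$. Hence $\lambda_k\ge a_1/\ell^2$.

Set $\ell=\lfloor\sqrt{a_1/\beta}\rfloor$, and let $m$ be the largest even integer not exceeding $1/(3k\ell\Gamma)$. If $a$ is small enough, then $\ell\ge1$ and $m\ge12$. The required bounds on $\lambda_k$ and $\pi$ follow.

A far node of the $i$-th block has distance at least $ij\ell$ from $s$. So at least $n/4$ nodes, of total stationary probability at least $1/8$, have distance at least $kj\ell/2$. The sampler outputs one of them with probability at least $1/16$, and it needs at least $kj\ell/2$ queries to see one. Since $\ell=\Theta(\beta^{-1/2})$ and $j=\Omega(\log(2+\sqrt\beta/(k\Gamma)))$, the theorem follows. ∎

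### 6.2 Limitations: Graph Diameter

The graphs in Theorem 3 are hard because their nodes are far apart. Social networks have small diameter, and the practical algorithm of [1] uses a walk of about twice the diameter. Nazi et al. point out that this choice can fail. We show that a small diameter is insufficient for *every* sampler. The idea is to hide the shortcuts among nodes on which the oracle gives identical answers at all times.

**Theorem 4.** *For infinitely many $n$ there are an $n$-node graph of diameter at most six, a starting node, and a maximum-degree walk with the following property. Suppose that a sampler has total variation error at most $1/2$ under every naming of the nodes. Then its expected cost is $\Omega(n^{1/12})$ under some naming, even with unlimited oracle calls.*

**Proof.**

*Layers.* Let $L$ be a large integer, $M=2L^6$ and $q(i)=i(2L-i)-1$. We use layers $W_0,\dots,W_{2L-1}$, of sizes $m_i$. For $1\le i\le2L-1$ with $i\ne L$, set $m_i=M(2L-i)$. Set $m_L=ML^4$. For $i\ge0$ define

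$$e_i=\sum_{j=i+1}^{2L-1}m_j\,q(j)\ \le\ M(L^6+4L^4),$$

and set $m_0=e_0$.

We join consecutive layers so that every $v\in W_i$ satisfies

$$|N(v)\cap W_{i-1}|-|N(v)\cap W_{i+1}|=q(i), \tag{10}$$

where $W_{-1}$ and $W_{2L}$ are empty. Proceed from $i=2L-1$ down to $i=1$. Given the edges between $W_i$ and $W_{i+1}$, equation (10) prescribes the number of downward edges at each node of $W_i$. These numbers add up to $e_{i-1}$. List the edges node by node, and assign their lower ends cyclically to the nodes of $W_{i-1}$.

A node of $W_i$ then has at most $\lceil e_i/M\rceil$ upward edges. It therefore has at most $L^6+4L^4+1+L^2\le M\le m_{i-1}$ downward edges, so no parallel edges arise. Each node of $W_0$ receives exactly one edge, which agrees with $q(0)=-1$.

*Ports.* Add a starting node $s$ and a set of *ports*. Each port is adjacent to $s$ and to two layer nodes whose layer indices add up to $2L$. Each node of $W_i$ is adjacent to exactly $i$ ports. We arrange this as follows.

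- Pair up the nodes of $W_L$, and give each pair $L$ common ports. These $ML^5/2$ ports are *plain*.
- For $1\le i<L$, the layers $W_i$ and $W_{2L-i}$ each need $Mi(2L-i)$ port edges. Match these edges, and create one port for each matched pair. These ports are *special*, and there are at most $ML^3$ of them in all.

Every node is within distance three of $s$. Moreover, $m_0=\Theta(ML^6)$, while there are only $O(ML^5)$ other nodes. Thus $n=\Theta(L^{12})$, and $W_0$ contains a fraction $1-O(1/L)$ of the nodes.

*The oracle cannot distinguish ports.* Put $(Kf)(v)=\sum_{w\in N(v)}(f(w)-f(v))$, and take the symmetric matrix $T=I+K/n$. Let $\mathcal S$ be the space of functions that take an arbitrary value at $s$, a common value $\alpha$ on all ports, and the value $\gamma+\eta i$ on $W_i$, for some $\alpha,\gamma,\eta$.

Let $f\in\mathcal S$. At every port, $Kf=f(s)+2\gamma+2L\eta-3\alpha$. At a node of $W_i$, equation (10) gives

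$$Kf=i(\alpha-\gamma-\eta i)-\eta\,q(i)=\eta+(\alpha-\gamma-2L\eta)\,i .$$

So $\mathcal S$ is invariant under $T$. It contains $p_0$, and hence every $p_t$. All ports therefore receive the same oracle answer at each time $t$.

*The query bound.* Permute the names of the ports uniformly at random. The oracle answers do not depend on the permutation. Call a port *exposed* once it, or one of its two layer neighbors, has been queried. We may tell the sampler the identity of every exposed port. Conditionally on the history, the remaining names are still assigned uniformly to the unexposed ports.

Each query exposes at most $2L$ ports. Among the first $L$ queries, a query to an unexposed port thus finds a special one with conditional probability at most

$$\frac{ML^3}{ML^5/2-2L^2}\le\frac3{L^2}.$$

With probability at least $1-3/L$, none of them does.

Give the nodes of $W_i$ the rank $|i-L|$, and give each port the common rank of its two layer neighbors. On the event just described, the largest rank among seen layer nodes and exposed ports starts from zero and grows by at most one per query. The nodes of $W_0$ have rank $L$, so none of them is seen within $L-1$ queries.

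The sampler must output a node of $W_0$ with probability at least $1/2-O(1/L)$. It therefore makes at least $L$ queries with probability at least $1/2-O(1/L)$. Some naming attains the resulting expected cost $\Omega(L)$. ∎

### 6.3 Practical Challenges

Like the main theorem of [1], our results assume an exact oracle. We use it more heavily than IDEAL-WALK does, since we call it at the neighbors of every visited node. FLOW also subtracts nearly equal quantities. We make no claim that its savings survive when the oracle is replaced by the backward-walk estimator of [1], and we report no experiments.

## 7. Related Work

**Random Walks on Social Networks:** Our model and baseline come from [1]. Chierichetti et al. [14] and Chierichetti and Haddadan [15] study uniform node sampling without an oracle, in terms of the mixing time and the degrees. Göbel et al. [2] sample exactly in expected time $O(\lambda_*^{-1}\log(n/\Gamma))$.

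**Stopping Rules and Acceleration:** The quantities $x(u)$ and the identity (2) are the exit frequencies and the conservation equation used by Lovász and Winkler [3]. Their rules decide when to stop the input walk, whereas FLOW changes its moves. Turning an acyclic flow into a random path is standard [4]. Lifted chains [12] can mix in diameter time when they are designed from the whole graph [13]. Theorem 4 shows that the oracle cannot substitute for this knowledge. The square-root bound in Theorem 1(a) is an algorithmic counterpart of the Varopoulos–Carne bound [10], and resembles quantum fast-forwarding [11].

**Lengths of Electrical Flows:** For graphs of conductance $\Phi$, Kelner and Maymounkov [5] bound the $\ell_1$ length of unit electrical flows by $O(\Phi^{-2}\log|E|)$. Florescu, Kyng, Probst Gutenberg and Sachdeva [6] improve this to $O(\Phi^{-1}\log|E|)$. The threshold cuts and the Cauchy–Schwarz inequality in Step 2 follow [6]. Both bounds become polynomial in $n$ in the presence of one severe bottleneck. The comparison in Steps 3 and 4 is what gives us access to the higher eigenvalues.

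**Higher Eigenvalues:** Inequalities of Chung, Grigor'yan and Yau [8] imply a diameter bound of order $k\log(1/\Gamma)/\sqrt{\lambda_k}$. Oveis Gharan and Trevisan [7] bound the diameter in terms of $\lambda_k$ by growing disjoint balls, a device that we reuse in Step 5. Building disjoint test functions from the range of one function also appears in Kwok et al. [9]. The diameter bounds show that short paths exist. Theorem 1 shows that a locally computable flow follows paths that are equally short on average.

## 8. Final Remarks

We determined, up to a constant factor, the worst-case query cost of drawing a sample with the oracle of IDEAL-WALK, in terms of any one eigenvalue and the smallest stationary probability. Following the net flow improves the dependence on the spectral gap quadratically. On a network with a bounded number of well-connected communities, the gap no longer enters the bound. It remains open how much of this gain survives when the oracle has a substantial relative error.
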